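\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tU}{\widetilde U}

\begin{document}
\title{Bilevel Network Utility Maximization with Few User Queries:\\ A Multiscale Approach with a Near-Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network that does not know its users' utilities has to ask about them. Ji and Ying modeled this task as a bilevel problem and proved that $K$ answers per user bring the squared projected hypergradient down to $O(1/K)$. For general bilevel problems, this rate is now known to be optimal. We show that the network problem allows a much faster one. Under the same assumptions, for every topology and for nonconcave utilities, $K$ utility values per user give the rate $O(1/K^4)$. The output is also within $O(1/K^2)$ of the global optimum of the bilevel problem. We prove that no deterministic method can improve the exponent $4$, even if it receives both values and gradients. With gradient feedback alone, we obtain $O(\log K/K^3)$. These methods use a planning step that needs no feedback and takes polynomial time on networks of bounded width, but exponential time in general. We also give a simple method with rate $O(1/K^2)$ that takes polynomial time on every network and communicates only between neighbors.
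\end{abstract}

\section{Introduction}
Network utility maximization (NUM) \cite{kelly} shares link capacity among users so as to maximize the sum of their utilities. Its classical algorithms need concave utilities in closed form. When utilities describe user experience, they may be nonconcave and must be learned from feedback. This has been studied through online learning \cite{fu} and through Gaussian-process or parametric user models \cite{simonetto,notarnicola}.

The closest work to ours is that of Ji and Ying \cite{jy}. Their lower level runs a standard NUM algorithm on concave surrogate utilities, and their upper level tunes the surrogates from feedback. Their method, DBiNUM, queries each user once per iteration. Their main theorem bounds the average squared projected hypergradient over $K$ iterations by $O(1/K)$, plus a lower-level error. Reaching an $\varepsilon$-stationary point therefore takes $O(\varepsilon^{-2})$ answers from every user.

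Later work on general bilevel problems has improved the dependence on the condition number $\kappa_y$, but not the exponent of $K$. Single-loop implicit differentiation has rate $O(\kappa_y^5/K)$ \cite{zhou}. The best oracle complexity we know of is $\widetilde O(\kappa_y^{7/2}\varepsilon^{-2})$ \cite{cmz,cjz}, and $\Omega(\kappa_y^{5/2}\varepsilon^{-2})$ calls are necessary in high dimension \cite{cjz}. In a fixed dimension $n\ge2$, which here is the number of users, search methods with unrestricted computation do better. They use $O(\varepsilon^{-2n/(n+2)})$ queries \cite{vavasis} or $O(\varepsilon^{-(n-1)/2})$ queries \cite{hz}; see also \cite{bm}. Their advantage disappears as $n$ grows. Other improvements need more smoothness than \cite{jy} assumes. Since an answer from a user usually costs far more than a computation in the network, we ask:

{\em How many answers per user are needed to solve the bilevel NUM problem?}

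We show that the answer for deterministic methods is $\varepsilon^{-1/2}$, up to polynomial factors in $n$ and an arbitrarily small loss in the exponent. Our contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We propose a multiscale method, MBiNUM. Under the assumptions of \cite{jy}, it has rate $O(n/K^4)$ with value feedback and $\widetilde O(n/K^3)$ with gradient feedback (Theorem~\ref{th:main}). The constants do not grow with the number of links or with the overlap between routes. The same output is nearly globally optimal.
\item We show that a cached variant of DBiNUM has rate $O(n/K^2)$ with the same gradient feedback and the same neighbor-only communication as DBiNUM (Theorem~\ref{th:cache}). A sharper sensitivity bound also raises the admissible stepsize from $O(n^{-3})$ to order $n^{-1/2}$.
\item We prove that no deterministic method has rate $\mathrm{poly}(n)/K^{4+c}$ for any $c>0$ (Theorem~\ref{th:lower}).
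\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Feedback & Rate & Computation\\
\midrule
DBiNUM \cite{jy}; general bilevel \cite{zhou,cmz,cjz} & gradient & $K^{-1}$ & polynomial\\
Grid search, then ascent \cite{vavasis} & both & $K^{-1-2/n}$ & grid in dimension $n$\\
Trapping \cite{hz} & value & $K^{-4/(n-1)}$ & exponential in $n$\\
\midrule
Theorem~\ref{th:cache} & gradient & $K^{-2}$ & polynomial, neighbors only\\
Theorem~\ref{th:main}(b), randomized & gradient & $K^{-3}\log K$ & exponential in the width\\
Theorem~\ref{th:main}(a) & value & $K^{-4}$ & exponential in the width\\
Deterministic lower bound, Theorem~\ref{th:lower} & both & $K^{-4-o(1)}$ & unrestricted\\
\bottomrule
\end{tabular}
\caption{Squared stationarity measure after $K$ queries per user. Only the dependence on $K$ is shown. The width is defined in Section~\ref{sec:plan} and is at most the number of links.}
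\label{tab}
\end{table}

Several of our tools come from earlier work. Accumulated quadratic penalties appear in the variational principle of Borwein and Preiss \cite{bp} and in the recursive regularization of Allen-Zhu \cite{az}. Stationarity guarantees from models with quadratic error are studied in \cite{dil}, global search as a way to save queries goes back to \cite{vavasis}, and stale gradients are reused in \cite{lag}. The lower bound starts from the hidden-path idea of \cite{vavasis,bm,hz}, and simulates a circuit by penalties of decreasing weight as in \cite{fghs}. What is new is the combination of accumulated penalties with graded one-dimensional meshes, which gives the two-dimensional rate of \cite{hz} in every dimension, and the encoding of a hidden path in the scalar utilities of a network.

\section{Problem Formulation}
There are $n$ users and $m$ links. The routing matrix $R\in\{0,1\}^{m\times n}$ has $R_{lr}=1$ when user $r$ uses link $l$. User $r$ has rate $x_r$ and an unknown utility $\tU_r(x_r)$. We write $f(x)=\sum_r\tU_r(x_r)$. Norms are Euclidean or spectral unless marked otherwise.

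\subsection{NUM with Tunable Surrogate Utilities}
We study the problem of \cite{jy}:
\begin{align}\label{eq:bi}
&\max_{\alpha\in\A}\ \Psi(\alpha)=f(x^*(\alpha)),\nonumber\\
&x^*(\alpha)=\argmax_{x>0}\ \Phi(x;\alpha),\qquad
\Phi(x;\alpha)=\sum_{r=1}^n\Big(U_r(x_r;\alpha_r)-\frac{\epsilon x_r^2}{2}\Big)-\sum_{l=1}^mB_l\big((Rx)_l\big).
\end{align}
Here $\A=\prod_r\A_r$ is a product of compact intervals. The surrogate $U_r$ is known at user $r$, and the cost $B_l$ is known to the users of link $l$. We write $\Psi^*=\max_\A\Psi$.

\subsection{Feedback and Convergence Criterion}
To make a query, the network deploys some $\alpha\in\A$ and runs a standard lower-level algorithm until its rates $\widehat x$ satisfy $\|\widehat x-x^*(\alpha)\|_\infty\le\delta_\Phi$. A user $r$ then reports either the value $\tU_r(\widehat x_r)$ or the gradient $\nabla\tU_r(\widehat x_r)$. Both kinds of feedback appear in \cite{jy}. As in the two-point estimator of that paper, a value may also be requested at a slightly perturbed rate. We do this only once per user, at a rate just below the delivered one.

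As in \cite{jy}, stationarity is measured by the projected hypergradient
\[
G_\beta(\alpha)=\beta^{-1}\big(\mathcal P_\A\{\alpha+\beta\nabla\Psi(\alpha)\}-\alpha\big),\qquad\beta>0 .
\]
Since $\A$ is a box,
\begin{equation}\label{eq:room}
|G_\beta(\alpha)_r|=\min\{|\partial_r\Psi(\alpha)|,\ d_r/\beta\},
\end{equation}
where $d_r$ is the distance from $\alpha_r$ to the end of $\A_r$ in the direction of ascent. In particular, $\|G_\beta\|$ is nonincreasing in $\beta$.

\section{Algorithm and Main Results}
We first explain what limits the simpler approaches. We then describe the algorithms and state their guarantees. The constants $\delta,b,\mu,L_u,L_b$ are those of Assumptions~\ref{as:1} and~\ref{as:2} below.

\subsection{Challenges in Reducing User Feedback}
The unknown part of \eqref{eq:bi} consists of $n$ functions of one variable, so each can be tabulated. A uniform table with $K$ entries determines a derivative only to accuracy $1/K$, which leads to the rate $1/K^2$. To do better, the queries must concentrate near the final allocation. But that allocation is not known in advance. Moreover, since the problem is nonconcave and the users are coupled, a small correction to one user's table can move every user far away.

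We handle this in two ways. Each stage adds a quadratic penalty that keeps all later maximizers near the current allocation, while the sum of the penalties keeps a small gradient. Each user also samples on a mesh that becomes coarser away from the current rate, where the penalty absorbs the larger error.

\subsection{Proposed Multiscale Bilevel Algorithm}
\noindent{\bf Planning.} Given known scalar functions $h_r$, the \emph{planning problem} is
\begin{equation}\label{eq:plan}
\max_{\alpha\in\A}\ \sum_{r=1}^nh_r\big(x_r^*(\alpha)\big).
\end{equation}
Solving it to tolerance $\tau$ means finding a $\tau$-optimal $\alpha$ and the optimal value up to an error $\tau$. This requires no feedback. Section~\ref{sec:plan} gives a message-passing solver.

By planning with the objectives $\pm x_r$, we first find an interval $I_r\subset[\delta,b]$ whose endpoints are within $\delta_\Phi$ of those of the interval $x_r^*(\A)$. To \emph{query user $r$ at $t\in I_r$}, we plan with the objective $-|x_r-t|$ to tolerance $\delta_\Phi$ and deploy the result. The delivered rate is within $3\delta_\Phi$ of $t$. Hence the answer is within $3L_u\delta_\Phi$ of $\tU_r(t)$ or $\nabla\tU_r(t)$.

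\medskip\noindent{\bf User models.} The algorithm has stages $k=0,\dots,J$, with parameters
\[
w_k=b\,4^{-k},\qquad a_k=L_u2^{k-J},\qquad\sigma_k=160\,a_k,
\]
and mesh ratios $\theta_k\in(0,1]$. At stage $k<J$, user $r$ has a center $c_{k,r}\in I_r$. Its mesh consists of the endpoints of $I_r$ and those points
\[
c_{k,r}\pm w_k\big((1+\theta_k)^i-1\big),\qquad i=0,1,2,\dots
\]
that lie in $I_r$. The model $m_{k,r}$ is continuous, linear on each cell, and constant on each side of $I_r$.
\begin{itemize}
\item With value feedback, $m_{k,r}$ interpolates the answers at the mesh points.
\item With gradient feedback, $m_{k,r}(c_{k,r})=0$, and the slope on each cell is the answer at an independent uniformly random point of that cell. This is stratified sampling.
\end{itemize}
At the last stage, the model is $m_{J,r}(t)=g_rt$. With gradient feedback, $g_r=\nabla\tU_r(\widehat x_{J,r})$. With value feedback, $g_r=(\tU_r(\widehat x_{J,r})-\tU_r(\widehat x_{J,r}-h))/h$, where $h=\min\{w_J,\delta/4\}$.

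\begin{algorithm}[h]
\caption{Multiscale Bilevel Network Utility Maximization (MBiNUM)}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\alpha_0\in\A$, last stage $J$, mesh ratios $\theta_k$, tolerances $\delta_\Phi$ and $\tau$
\FOR{$k=0,\dots,J$}
\STATE Deploy $\alpha_k$ and obtain $\widehat x_k$. Each user $r$ sets $c_{k,r}=\mathcal P_{I_r}\{\widehat x_{k,r}\}$.
\STATE Each user $r$ builds the model $m_{k,r}$ from feedback.
\STATE Obtain $\alpha_{k+1}$ by solving \eqref{eq:plan} to tolerance $\tau$ with $h_r(t)=m_{k,r}(t)-\sum_{j=0}^k\sigma_j(t-c_{j,r})^2$.
\ENDFOR
\STATE {\bf Output:} $\widehat\alpha=\alpha_{J+1}$
\end{algorithmic}
\end{algorithm}

\noindent{\bf A variant without planning.} Define
\[
C=\diag\big(\nabla_\alpha\nabla_xU_r\big),\quad E=\diag\big(\epsilon-\nabla_x^2U_r\big),\quad W=\diag\big(\nabla^2B_l\big),\quad H=E+R^TWR=-\nabla_x^2\Phi,
\]
all as functions of $(x,\alpha)$. In \emph{cached DBiNUM}, each user divides $[\delta/2,b+\delta/2]$ into $K$ equal cells. Iteration $t$ has three steps.
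\begin{enumerate}
\item Deploy $\alpha_t$ and obtain $\widehat x_t$. User $r$ is asked for a gradient only if $\widehat x_{t,r}$ lies in a cell that it has not visited before. Let $g_r$ be the answer stored for the current cell.
\item Starting from $v=0$, repeat $v\leftarrow v-\eta\big(H(\widehat x_t,\alpha_t)v-g\big)$ a total of $N$ times.
\item Set $\alpha_{t+1}=\mathcal P_\A\{\alpha_t+\beta\,C(\widehat x_t,\alpha_t)v\}$.
\end{enumerate}
Steps 2 and 3 follow the updates of \cite{jy}. They need communication only between users who share a link.

\subsection{Main Results}
We use Assumptions 1 and 2 of \cite{jy} and no others.
\begin{Assumption}\label{as:1}
For some $\delta,b>0$, we have $\delta<x_r^*(\alpha)<b$ for all $r$ and all $\alpha\in\A$.
\end{Assumption}
\begin{Assumption}\label{as:2}
For $\alpha\in\A$ and $x\in\mathcal X=(\delta/2,2b)^n$, each $U_r(\cdot\,;\alpha_r)$ is concave and each $B_l$ is $\mu$-strongly convex. The functions $\tU_r$, $\nabla\tU_r$, $\nabla_xU_r$, $\nabla_\alpha\nabla_xU_r$ and $\nabla_x^2U_r$ have Lipschitz constant $L_u$. The functions $\nabla B_l$ and $\nabla^2B_l$ have Lipschitz constant $L_b$.
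\end{Assumption}
Let $M_{\min}\ge0$ be the least number of links that a user has to itself, and set
\[
\mu_0=\epsilon+\mu M_{\min},\qquad\kappa=\frac{L_u}{\mu_0},\qquad\rho=\kappa(1+\kappa)^2+\frac{L_bL_u^2}{(\mu\mu_0)^{3/2}},\qquad L_\Psi=L_u(\kappa^2+\rho\sqrt n).
\]
For a given $\beta>0$, we run Algorithm~\ref{alg} with
\begin{equation}\label{eq:tol}
\delta_\Phi\le\min\Big\{\frac\delta4,\frac{w_J^2}{20(b+1)}\Big\},\quad
\tau\le n\min\Big\{L_uw_J^2,\frac{\beta'(\kappa\sigma_0b)^2}{2}\Big\},\quad
\beta'=\min\Big\{\beta,\frac{1}{640(1+b)L_\Psi}\Big\}.
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, fix any $\beta>0$, and choose the tolerances as in \eqref{eq:tol}. In both cases below, Algorithm~\ref{alg} queries each user at most $K$ times, and $C_0$ is an absolute constant.
\begin{enumerate}
\item[(a)] \emph{Value feedback.} Let $K\ge53$, let $J$ be the largest integer with $53\cdot2^{J/2}\le K$, and let $\theta_k=2^{(k-J)/2}$. Then
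\[
\|G_\beta(\widehat\alpha)\|^2\le\frac{C_0\,n\kappa^2L_u^2b^2}{K^4},\qquad\Psi^*-\Psi(\widehat\alpha)\le\frac{C_0\,nL_ub^2}{K^2}.
\]
\item[(b)] \emph{Gradient feedback.} Let $p\in(0,1)$, $\ell=\ln(3nK/p)$ and $K\ge130\,\ell^{1/3}$. Let $J$ be the largest integer with $130\,\ell^{1/3}2^{2J/3}\le K$, and let $\theta_k=\frac14\ell^{-1/3}2^{2(k-J)/3}$. Then, with probability at least $1-p$,
\[
\|G_\beta(\widehat\alpha)\|^2\le\frac{C_0\,n\kappa^2L_u^2b^2\,\ell}{K^3},\qquad\Psi^*-\Psi(\widehat\alpha)\le\frac{C_0\,nL_ub^2\sqrt\ell}{K^{3/2}}.
\]
\end{enumerate}
\end{theorem}
Theorem~\ref{th:main} lowers the number of answers per user from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1/2})$ with values, and to $\widetilde O(\varepsilon^{-2/3})$ with gradients. It concerns the last iterate, and it holds for every $\beta$, including the one used in \cite{jy}. Since $\kappa\le L_u/\epsilon$, the bounds are uniform over all topologies.

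The algorithm makes at most $(n+1)K$ deployments, so the exponents are the same if one counts lower-level runs. The required $\delta_\Phi$ is polynomial in $1/K$. A linearly convergent lower-level method reaches it in $O(\log K)$ steps.

\begin{theorem}\label{th:cache}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Choose $\beta\le1/(2L_\Psi)$, $\eta\le1/(L_u+\epsilon+L_b\|R\|^2)$, $N\ge(\eta\mu_0)^{-1}\ln(1+K/b)$ and $\delta_\Phi\le\min\{\delta/4,\ b/(K(1+\kappa+nL_b/\mu))\}$. For every $T$, cached DBiNUM queries each user at most $K$ times and satisfies
\[
\frac1T\sum_{t=0}^{T-1}\|G_\beta(\alpha_t)\|^2\le\frac{4(\Psi^*-\Psi(\alpha_0))}{\beta T}+\frac{96\,n\kappa^2L_u^2b^2}{K^2}.
\]
\end{theorem}
Taking $T$ of order $K^2$ gives the rate $O(1/K^2)$. The iteration bound also improves. With the other constants fixed, $\beta$ can be of order $n^{-1/2}$ on every topology. The stepsize in \cite[Theorem 1]{jy} is $O(n^{-1/2}L_{\rm grad}^{-2}L_{\rm Hess}^{-1})=O(n^{-3})$, because the constants defined there satisfy $L_{\rm grad}\ge nL_b$ and $L_{\rm Hess}\ge\sqrt nL_b$. In this comparison, each method is measured by $G_\beta$ at its own stepsize.

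\section{Proof of the Main Result}
The proof of Theorem~\ref{th:main} rests on three propositions, which are proved in the appendix. The first controls how the allocation responds to $\alpha$. Let $Z(x,\alpha)=H^{-1}C$. Implicit differentiation of $\nabla_x\Phi=0$ shows that $Z(x^*(\alpha),\alpha)$ is the Jacobian of $x^*$.

\begin{proposition}\label{pr:sens}
On $\mathcal X\times\A$, we have $H\succeq\mu_0I$, $\|Z\|\le\kappa$ and
\[
\|Z(x,\alpha)-Z(x',\alpha)\|\le\kappa(1+\kappa+nL_b/\mu)\|x-x'\|_\infty .
\]
The Jacobian of $x^*$ is $\rho$-Lipschitz. Consequently, if $\nabla F$ is $\Lambda$-Lipschitz and $\|\nabla F\|\le\Gamma$ on $[\delta,b]^n$, then $F\circ x^*$ has a $(\kappa^2\Lambda+\rho\Gamma)$-Lipschitz gradient. In particular, $\nabla\Psi$ is $L_\Psi$-Lipschitz.
\end{proposition}

The next proposition shows that $K$ queries suffice to make the error of every model a small fraction of its stage's penalty, up to an additive term.

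\begin{proposition}\label{pr:model}
In the setting of Theorem~\ref{th:main}, each user is queried at most $K$ times, and $|g_r-\nabla\tU_r(c_{J,r})|\le L_uw_J$. Moreover, there are constants $\xi_{k,r}$ such that
\begin{equation}\label{eq:model}
|m_{k,r}(t)-\tU_r(t)-\xi_{k,r}|\le a_k\big(w_k^2+(t-c_{k,r})^2\big)\qquad\text{for all }k,\ r\text{ and }t\in x_r^*(\A).
\end{equation}
This holds always in case (a), and with probability at least $1-p$ in case (b).
\end{proposition}

Now write $S=x^*(\A)$, $x_k=x^*(\alpha_k)$, $c_k=(c_{k,r})_r$, $D_k=\sqrt n\,w_k$ and
\[
F_k(x)=f(x)-\sum_{j=0}^k\sigma_j\|x-c_j\|^2 .
\]
Each coordinate of $x_k$ is within $\delta_\Phi$ of $I_r$ and of $\widehat x_{k,r}$. By \eqref{eq:tol},
\begin{equation}\label{eq:center}
\|c_k-x_k\|\le2\sqrt n\,\delta_\Phi\le D_k/10 .
\end{equation}
The third proposition shows that the iterates settle at a geometric rate. It uses neither concavity of $f$ nor convexity of $S$.

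\begin{proposition}\label{pr:loc}
If \eqref{eq:model} holds, then for $k=0,\dots,J$,
\[
\|x_{k+1}-c_k\|\le D_k\qquad\text{and}\qquad\Delta_k:=\max_SF_k-F_k(x_{k+1})\le\sigma_kD_k^2/32 .
\]
\end{proposition}

\begin{proof}[{\bf Proof of Theorem~\ref{th:main}}]
Assume \eqref{eq:model}. We use $\sigma_kD_k=2^{-k}\sigma_0D_0$ and $\sigma_kD_k^2=8^{-k}\sigma_0D_0^2$ throughout.

We first bound the optimality gap. We have $\max_SF_0\ge\Psi^*-\sigma_0D_0^2$. For $k\ge1$, Proposition~\ref{pr:loc} and \eqref{eq:center} give
\[
\max_SF_k\ge F_k(x_k)\ge\max_SF_{k-1}-\Delta_{k-1}-\sigma_kD_k^2/100\ge\max_SF_{k-1}-0.26\,\sigma_kD_k^2 .
\]
Also $\Psi(\widehat\alpha)\ge F_J(x_{J+1})=\max_SF_J-\Delta_J$. Summing these inequalities yields
\begin{equation}\label{eq:gap}
\Psi^*-\Psi(\widehat\alpha)\le2\sigma_0D_0^2=320\,nL_ub^2\,2^{-J}.
\end{equation}

We next bound the projected hypergradient. The last stage maximizes $\widehat\Psi=\widehat F\circ x^*$ to tolerance $\tau$, where
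\[
\widehat F(x)=g^Tx-\sum_{j\le J}\sigma_j\|x-c_j\|^2 .
\]
On $[\delta,b]^n$, the gradient $\nabla\widehat F$ is $640L_u$-Lipschitz and has norm at most $\sqrt nL_u(1+640b)$. By Proposition~\ref{pr:sens}, $\nabla\widehat\Psi$ is $(1/\beta')$-Lipschitz. Let $\widehat G_\beta$ denote the projected gradient of $\widehat\Psi$. A projected step of size $\beta'$ from $\widehat\alpha$ increases $\widehat\Psi$ by at least $\frac{\beta'}2\|\widehat G_{\beta'}(\widehat\alpha)\|^2$, and this increase is at most $\tau$. Therefore
\begin{equation}\label{eq:modelstat}
\|\widehat G_\beta(\widehat\alpha)\|\le\|\widehat G_{\beta'}(\widehat\alpha)\|\le\kappa\sigma_0D_0 .
\end{equation}
Proposition~\ref{pr:loc} and \eqref{eq:center} give $\|x_{J+1}-c_j\|\le\sum_{k\ge j}(D_k+D_{k+1}/10)\le2D_j$. Propositions~\ref{pr:model} and~\ref{pr:loc} give $\|g-\nabla f(x_{J+1})\|\le2L_uD_J\le\sigma_0D_0$. Hence
\[
\|\nabla\Psi(\widehat\alpha)-\nabla\widehat\Psi(\widehat\alpha)\|\le\kappa\Big(\sigma_0D_0+\sum_{j\le J}4\sigma_jD_j\Big)\le9\kappa\sigma_0D_0 .
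\]
Since the projection is nonexpansive, this and \eqref{eq:modelstat} imply
\begin{equation}\label{eq:stat}
\|G_\beta(\widehat\alpha)\|\le10\kappa\sigma_0D_0=1600\sqrt n\,\kappa L_ub\,2^{-J}.
\end{equation}
By the maximality of $J$, we have $2^{-J}\le2(53/K)^2$ in case (a) and $2^{-J}\le2\sqrt\ell\,(130/K)^{3/2}$ in case (b). Substituting into \eqref{eq:gap} and \eqref{eq:stat} proves the theorem.
\end{proof}

\section{Optimality Study of the Convergence Rate}
We now show that the exponent in Theorem~\ref{th:main}(a) cannot be raised. The lower bound allows a stronger algorithm than ours. It knows $R$, $U_r$, $B_l$ and $\A$, has unlimited computation, may query any rate, and receives the exact value and gradient.

\begin{theorem}\label{th:lower}
For every $c>0$, there is $K_c$ with the following property. Let $K\ge K_c$, and let a deterministic algorithm query each user at most $K$ times. Then there is an instance with $n\le K^c$ users on which its output satisfies
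\[
\|G_\beta(\widehat\alpha)\|^2\ge K^{-4-c}\qquad\text{for all }\beta\in(0,1].
\]
The instance satisfies Assumptions~\ref{as:1} and~\ref{as:2} with $L_u=L_b=2$, $\epsilon=\delta=\frac12$, $b=4$ and $\mu=\frac1{100n}$.
\end{theorem}
Since $c$ is arbitrary, this excludes every bound of the form $\mathrm{poly}(n,1/\mu)\,K^{-4-c'}$ with $c'>0$. The proof hides a path in a sum of ridge functions, and then applies the following embedding.

\begin{proposition}\label{pr:embed}
Let $F(z)=\sum_{j=1}^Nf_j(a_j^Tz)$ be defined on a box in $[-1,1]^d$, where $\|a_j\|_1\le1$ and both $f_j$ and $f_j'$ are $1$-Lipschitz on $[-1,1]$. There is an instance with $n=2d+2N$ users and the constants of Theorem~\ref{th:lower} in which $\A$ is the box times $\{0\}^{n-d}$ and $\Psi(z,0)=\mu^2F(z)$. Its known data depend only on the box and the vectors $a_j$. Each user query can be answered by evaluating one $f_j$ and $f_j'$ at one point.
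\end{proposition}

\section{Discussion on the Planning Step}\label{sec:plan}
Theorem~\ref{th:main} saves feedback at the cost of computation, which we now quantify. Order the users as $1,\dots,n$. A link is \emph{active at $r$} if it carries some user $i\le r$ and some user $j\ge r$. The \emph{width} $\omega\le m$ is the largest number of links active at any one user.

\begin{proposition}\label{pr:dp}
Let each $h_r$ be $\Gamma$-Lipschitz on $[\delta,b]$, and let each $\A_r$ have length at most $d_\A$. Put $\Lambda=2L_u+\epsilon+nmL_b$ and $s=\tau/(\Gamma n(1+\Lambda/\mu_0))$. Then \eqref{eq:plan} can be solved to tolerance $\tau$ with
\[
O\big(n\omega\,(1+nb/s)^{2\omega+1}(1+d_\A/s)\big)
\]
operations and evaluations of known functions. The solver passes a table from each user to the next. User $r$ evaluates only $h_r$, $\nabla_xU_r$ and the derivatives of the costs of its own links.
\end{proposition}
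For bounded width, and in particular for any number of users on a fixed set of links, MBiNUM therefore runs in time polynomial in $n$ and $K$.

On general networks, the optimality gap of Theorem~\ref{th:main}(a) cannot be reached in polynomial time unless $\mathrm P=\mathrm{NP}$. To see this, apply Proposition~\ref{pr:embed} to $\frac18\sum_{ij}(z_i-z_j)^2$ on $[0,1]^d$, where $ij$ ranges over the edges of a graph. Then $8\Psi^*/\mu^2$ is the size of a maximum cut, and a polynomial $K$ determines this integer. This argument does not apply to the stationarity bound alone.

\section{Conclusion and Future Work}
Under the assumptions of \cite{jy}, we improved the rate of bilevel NUM from $K^{-1}$ to $K^{-4}$ in the number of answers per user, added a global optimality guarantee, and proved that the exponent is optimal for deterministic methods. Three questions remain open. The first is whether a rate better than $K^{-2}$ is possible in polynomial time on every network. The second is the optimal exponent with gradient feedback alone. The third is whether the lower bound extends to randomized methods, or to a fixed number of users.

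\newpage
\appendix
\noindent{\bf\LARGE Appendix}

\section{Proof of Proposition~\ref{pr:sens}}
For every $u$, we have $u^THu\ge\epsilon\|u\|^2+\mu\|Ru\|^2\ge\mu_0\|u\|^2$. Since $\|C\|\le L_u$, it follows that $\|Z\|\le\kappa$. Taking $u=H^{-1}y$ gives $\mu\|Ru\|^2\le y^TH^{-1}y\le\|y\|^2/\mu_0$. Thus
\begin{equation}\label{eq:energy}
\|RH^{-1}\|\le(\mu\mu_0)^{-1/2},\qquad\|RZ\|\le L_u(\mu\mu_0)^{-1/2}.
\end{equation}
Let primes denote evaluation at $(x',\alpha')$. Then
\[
Z-Z'=H^{-1}\big[(C-C')-(E-E')Z'-R^T(W-W')RZ'\big],
\]
and \eqref{eq:energy} gives
\begin{equation}\label{eq:Zdiff}
\|Z-Z'\|\le\frac{\|C-C'\|+\kappa\|E-E'\|}{\mu_0}+\frac\kappa\mu\|W-W'\| .
\end{equation}
The three differences on the right are diagonal matrices. If $\alpha=\alpha'$, their norms are at most $L_u$, $L_u$ and $nL_b$ times $\|x-x'\|_\infty$. This proves the displayed bound of the proposition.

Now let $x=x^*(\alpha)$, $x'=x^*(\alpha')$ and $d=\|\alpha-\alpha'\|$. Integrating the Jacobian along a segment gives $\|x-x'\|\le\kappa d$ and $\|R(x-x')\|\le L_u(\mu\mu_0)^{-1/2}d$. Hence $\|C-C'\|$ and $\|E-E'\|$ are at most $L_u(1+\kappa)d$, and $\|W-W'\|\le L_bL_u(\mu\mu_0)^{-1/2}d$. By \eqref{eq:Zdiff}, $\|Z-Z'\|\le\rho d$. The remaining claims follow from $\nabla(F\circ x^*)=Z^T\nabla F$ and $\|\nabla f\|\le\sqrt nL_u$. \qed

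\section{Proof of Proposition~\ref{pr:model}}
\noindent{\bf Number of queries.} For $\theta\in(0,1]$, we have $1+\theta\ge2^\theta$. Also $1+b/w_k\le2^{2k+1}$. Each side of a center therefore has at most $\lceil(2k+1)/\theta_k\rceil$ cells, and the mesh has at most $(4k+5)/\theta_k$ points. The sum
\[
\sum_{k\ge0}(4k+5)q^k=\frac{4q}{(1-q)^2}+\frac5{1-q}
\]
is below $51$ for $q=2^{-1/2}$ and below $32$ for $q=2^{-2/3}$. The last stage uses at most two queries. The totals are thus at most $53\cdot2^{J/2}$ in case (a) and $130\,\ell^{1/3}2^{2J/3}$ in case (b).

\medskip\noindent{\bf The last stage.} We have $|\widehat x_{J,r}-c_{J,r}|\le2\delta_\Phi\le w_J/10$, and the queried rates lie in $(\delta/2,2b)$. So $|g_r-\nabla\tU_r(c_{J,r})|\le L_u(w_J/2+w_J/10)\le L_uw_J$. With $d=|t-c_{J,r}|$, the error of the linear model, up to a constant, is at most
\[
L_uw_Jd+L_ud^2/2\le a_J(w_J^2+d^2).
\]

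\noindent{\bf Earlier stages.} Fix $k<J$ and $r$, and drop these indices. First suppose that the answers are exact and that $t\in I$. Let $d=|t-c|$. The cell containing $t$ has length at most $\theta(w+d)$.

In case (a), the interpolation error is at most $L_u\theta^2(w+d)^2/8\le\frac a4(w^2+d^2)$.

In case (b), take $\xi=-\tU(c)$. Consider a cell of length $h_i$ with sample $t_i$. The variable $h_i\nabla\tU(t_i)-\int_{\rm cell}\nabla\tU$ has mean zero and ranges over an interval of length at most $L_uh_i^2$. Given the earlier stages, these variables are independent. Up to sign, the error at a mesh point at distance $d'$ from $c$ is their sum over the cells in between. For these cells, $\sum h_i^4\le\theta^3(w+d')^4$. By Hoeffding's inequality, the error exceeds $L_u\sqrt\ell\,\theta^{3/2}(w+d')^2$ in absolute value with probability at most $2e^{-2\ell}$. A union bound over all stages, users and mesh points gives a failure probability of at most $2nKe^{-2\ell}\le p$. The partial cell ending at $t$ adds at most $L_u\theta^2(w+d)^2$. Since $\ell\ge1$, the error at $t$ is at most
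\[
2L_u\sqrt\ell\,\theta^{3/2}(w+d)^2\le\tfrac a2(w^2+d^2).
\]

It remains to remove the two simplifications. Inexact answers change the model by at most $3L_u\delta_\Phi$ in case (a) and $3bL_u\delta_\Phi$ in case (b). If $t\in x_r^*(\A)\setminus I$, replace $t$ by its projection onto $I$. This leaves the model unchanged, does not increase $d$, and changes $\tU$ by at most $L_u\delta_\Phi$. The additional error is at most $4(b+1)L_u\delta_\Phi\le a_Jw_J^2/5\le a_kw_k^2/2$, which proves \eqref{eq:model}. \qed

\section{Proof of Proposition~\ref{pr:loc}}
Let $d=\|x_{k+1}-c_k\|$. Sum \eqref{eq:model} over the users, and use the $\tau$-optimality of $\alpha_{k+1}$ with $\tau\le a_JD_J^2\le a_kD_k^2$. For every $x\in S$, this gives
\begin{equation}\label{eq:l1}
F_k(x)-F_k(x_{k+1})\le a_k\big(3D_k^2+\|x-c_k\|^2+d^2\big).
\end{equation}
Let $x^\dagger$ maximize $F_k$ on the compact set $S$. It suffices to show that $d\le D_k$ and $\|x^\dagger-c_k\|\le D_k$. Indeed, \eqref{eq:l1} then gives $\Delta_k\le5a_kD_k^2=\sigma_kD_k^2/32$.

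For $k=0$, both bounds hold because all the points lie in $[0,b]^n$. For $k\ge1$, the induction hypothesis gives $\Delta_{k-1}\le\sigma_kD_k^2/4$. With \eqref{eq:center}, we obtain for every $x\in S$
\begin{equation}\label{eq:l2}
F_k(x)-F_k(x_k)\le\sigma_k\big(0.26\,D_k^2-\|x-c_k\|^2\big).
\end{equation}
The left side is nonnegative at $x^\dagger$, so $\|x^\dagger-c_k\|\le D_k$. Now add \eqref{eq:l1} at $x=x_k$ to \eqref{eq:l2} at $x=x_{k+1}$, and divide by $a_k$. The result is
\[
0\le3.01\,D_k^2+d^2+160\,(0.26\,D_k^2-d^2).
\]
Hence $159\,d^2\le45\,D_k^2$, and $d\le D_k$. \qed

\section{Proof of Theorem~\ref{th:cache}}
Each user is queried at most once per cell. Let $e=\sqrt n\,\kappa L_ub/K$. Fix an iteration, let hats denote evaluation at $(\widehat x_t,\alpha_t)$, and let $Z$ be the Jacobian of $x^*$ at $\alpha_t$. Then
\[
\|\widehat Cv-\nabla\Psi(\alpha_t)\|\le L_u\|v-\widehat H^{-1}g\|+\|\widehat Z-Z\|\,\|g\|+\kappa\|g-\nabla f(x^*(\alpha_t))\| .
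\]
We have $\|g\|\le\sqrt nL_u$ and $\mu_0I\preceq\widehat H\preceq\eta^{-1}I$. The first term is therefore at most $\kappa\sqrt nL_u(1-\eta\mu_0)^N\le e$. The second is at most $e$, by Proposition~\ref{pr:sens} and the choice of $\delta_\Phi$. Each stored answer was taken within $b/K+\delta_\Phi\le2b/K$ of $x_r^*(\alpha_t)$, so the third is at most $2e$.

Let $P_t=(\alpha_{t+1}-\alpha_t)/\beta$. The projection property gives $\langle\widehat Cv,P_t\rangle\ge\|P_t\|^2$. By smoothness,
\[
\Psi(\alpha_{t+1})-\Psi(\alpha_t)\ge\beta\|P_t\|^2-4\beta e\|P_t\|-\tfrac\beta4\|P_t\|^2\ge\tfrac\beta2\|P_t\|^2-16\beta e^2 .
\]
Summing over $t$ gives $\frac1T\sum_t\|P_t\|^2\le2(\Psi^*-\Psi(\alpha_0))/(\beta T)+32e^2$. Nonexpansiveness gives $\|G_\beta(\alpha_t)\|^2\le2\|P_t\|^2+32e^2$, and the theorem follows. \qed

\section{Proof of Proposition~\ref{pr:embed}}
Let $A$ be the $2N\times d$ matrix with rows $\pm a_j^T$. Its columns sum to zero. Let $\mu=1/(100n)$, and let $\mathbf J$ denote an all-ones block of the appropriate size. With blocks of sizes $d$, $d$ and $2N$, set
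\[
H=\begin{pmatrix}2I+\mu\mathbf J&I+2\mu\mathbf J&2\mu\mathbf J\\ I+2\mu\mathbf J&2I+4\mu\mathbf J+4\mu^2A^TA&4\mu\mathbf J+2\mu A^T\\ 2\mu\mathbf J&4\mu\mathbf J+2\mu A&I\end{pmatrix},\qquad
X=\begin{pmatrix}I\\-\frac12I\\ \mu A\end{pmatrix}.
\]
Since $\mathbf JA=0$, block multiplication gives $HX=(\frac32I,0,0)^T$.

The entries of $A$ are at most $1$ in absolute value, and those of $4\mu^2A^TA$ are at most $\mu/25$. So every nonzero off-diagonal entry of $H$ lies in $[\mu,2]$. Consider the margins $q_r=H_{rr}-\sum_{i\ne r}H_{ri}$. They would equal $1$ if $\mu$ were $0$, and the terms in $\mu$ change each entry by at most $6\mu$. Hence $q_r\in[0.9,1.1]$.

For each pair $i<j$ with $H_{ij}>0$, create a link used by $i$ and $j$ only, with cost $B(y)=H_{ij}y^2/2$. Let $\epsilon=\frac12$ and
\[
U_r(x;\alpha_r)=\big(2(H\mathbf 1)_r+\tfrac32\alpha_r\big)x-\tfrac12(q_r-\epsilon)x^2 .
\]
Then $\nabla_x\Phi=2H\mathbf 1+\frac32\alpha-Hx$, so $x^*(z,0)=2\cdot\mathbf 1+Xz\in[1,3]^n$.

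Extend each $f_j$ beyond $[-1,1]$ by its tangent lines. Give the user of row $+a_j^T$ the true utility $\mu^2f_j((x-2)/\mu)$, and give all other users the utility $0$. Both assumptions hold with the stated constants, and $\Psi(z,0)=\mu^2F(z)$. \qed

\section{Proof of Theorem~\ref{th:lower}}
Symbols introduced in this section are local to it. Let $M$ be a large integer. A \emph{chain} is a sequence of integers $0=u_0<\dots<u_p\le M/2$. All constants and all $o(1)$ terms below are uniform over chains. We build a function whose nearly stationary points reveal $u_p$, although each query reveals little about the chain.

Call a point of a box \emph{$\xi$-improvable} for a function if some coordinate can be moved by $1/4$ within the box, in a direction along which the derivative at the point is at least $\xi$. Fix a $C^\infty$ function $\varsigma:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.

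\medskip\noindent{\bf Step 1: a planar function.}
Consider the path in the $(s,t)$-plane that goes right from $(u_k,u_k)$ to $(u_{k+1},u_k)$ and then up to $(u_{k+1},u_{k+1})$, for each $k<p$. Extend it along the diagonal at both ends. The extended path is a graph $s-t=\gamma(s+t)$, where $\gamma$ is $1$-Lipschitz. Let $\bar\gamma$ be the convolution of $\gamma$ with a fixed smooth probability density supported in $[-1/4,1/4]$. For $z=(s,t)$, put $q(z)=s-t-\bar\gamma(s+t)$. Then
\[
q_s\ge0\ge q_t,\qquad q_s-q_t=2 .
\]
If $|q(z)|\le1$, the point of the extended path with the same $s+t$ is within $5/8$ of $z$ in each coordinate. If in addition $\min\{s,t\}\le-4$, that point is on the negative diagonal and $q(z)=s-t$.

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/4]$, vanishes on $[1,\infty)$, and has $|\chi'|\ge1$ wherever $1/4\le\chi\le3/4$. Define
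\[
\phi(z)=\chi(q(z))\big(1-\varsigma(s+t-2u_p)\big),\qquad\nu(z)=\frac{s+t+10}{M},\qquad F_0=(1+2\nu)\phi-\nu .
\]
On the box $[-5,M]^2$, we have $0\le\nu\le3$ and
\[
\nabla F_0=(1+2\nu)\nabla\phi+\frac{2\phi-1}{M}(1,1).
\]

\emph{Claim 1. Every $z\in[-5,M]^2$ with $|s-u_p|>2$ is $\frac1{2M}$-improvable for $F_0$.}

If $\phi(z)=0$, then $\nabla\phi(z)=0$, and both partial derivatives of $F_0$ equal $-1/M$. The larger coordinate is at least $-19/4$, since otherwise $\phi(z)=1$. We decrease that coordinate.

Now let $\phi(z)>0$. Then $|q|<1$ and $s+t<2u_p+1$. If $s+t\ge2u_p$, we would have $|s-u_p|\le9/8$. So $s+t<2u_p$, and $\phi=\chi(q)$ near $z$. In particular $\phi_s\phi_t\le0$. Also $s,t\le M/2+1$, so either coordinate can be increased.

If $\phi\ge3/4$, we increase a coordinate in which $\phi$ has a nonnegative derivative. Otherwise $|q|>1/4$. Suppose that $q>0$; for $q<0$, exchange the roles of $s$ and $t$. Then $\phi_s\le0$. Moreover $s\ge-19/4$, because $s\le-4$ implies $s-t=q>1/4$. If $\phi\le1/4$, we decrease $s$. If $1/4<\phi<3/4$, then $\partial_tF_0-\partial_sF_0\ge2|\chi'|\ge2$, so we either increase $t$ or decrease $s$. This proves Claim 1.

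\medskip\noindent{\bf Step 2: a circuit for the local shape of the path.}
The \emph{record} of the integer $u_k$ is the pair $(u_{k-1},u_{k+1})$, where $u_{-1}=0$ and $u_{p+1}=u_p$. Every other integer has a blank record. Let $P$ be the set of lattice points on the unextended path. Then $(i,j)\in P$ exactly when
\begin{itemize}
\item $j$ has a record $(j^-,j^+)$ and $j\le i\le j^+$, or
\item $i$ has a record $(i^-,i^+)$ and $i^-\le j\le i$.
\end{itemize}
For $-6\le i\le M+1$, let $\mathrm{str}(i)$ be a string of fixed length $O(\log M)$ that lists in binary the $21$ integers $i-10,\dots,i+10$ and their records.

The \emph{type} of a lattice point $v\in[-6,M+1]^2$ is $\pi(v)=(P-v)\cap[-10,10]^2$. There are $O(1)$ types. The type determines $\phi(v+\cdot)$ on $[-1,1]^2$, independently of $M$ and of the chain. Indeed, if $\phi$ is positive at such a point, its value depends only on the adjacent piece of the extended path and on the position of a nearby endpoint. Both can be read from the type. In particular, the negative diagonal matters only when $v\in[-6,1]^2$, and then the start of $P$ is inside the window.

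Fix a smooth $\zeta$ supported in $(-1,1)^2$ with $\sum_{v\in\mathbb Z^2}\zeta(z-v)=1$. For each type $\pi$ that occurs, let $\psi_\pi(z)=\zeta(z)\phi(v+z)$, where $v$ has type $\pi$. For each class $\mathsf c\in(\mathbb Z/4\mathbb Z)^2$, let
\[
\psi_{\mathsf c,\pi}(z)=\sum_{v\in\mathsf c}\psi_\pi(z-v).
\]
These are $O(1)$ fixed smooth periodic functions.

Whether $(i,j)$ has type $\pi$ is decided by $O(1)$ comparisons of integers in $\mathrm{str}(i)$ and $\mathrm{str}(j)$. A comparison has a constant-depth circuit of size $O(\log^2M)$, obtained by taking an OR over the position of the first differing bit. For each $(\mathsf c,\pi)$, take a separate circuit for this test, made of NOT gates and OR gates of unbounded fan-in. Counting inputs as gates of depth $1$, there are $Q=O(\log^2M)$ gates in total, with depths $d(g)\le h=O(1)$. The wiring does not depend on the chain.

Each gate $g$ gets a real variable $w_g$, an affine argument $y_g$, and a function $\varphi_g$.
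\begin{itemize}
\item For an OR gate, $y_g$ is the sum of its input variables. For a NOT gate, $y_g$ is one minus its input variable. In both cases $\varphi_g=\varsigma$.
\item For an input gate that reads bit $k$ of the first string in a circuit of class $\mathsf c=(\mathsf c_1,\mathsf c_2)$, we set $y_g=s$ and
\[
\varphi_g(y)=\sum_{i\in\mathsf c_1,\ -6\le i\le M+1}\mathrm{str}(i)_k\ \omega_0(y-i).
\]
Here $\omega_0$ is a fixed smooth function that is supported in $(-2,2)$, equals $1$ on $[-1,1]$, and has integral $0$. Inputs from the second string use $t$ and $\mathsf c_2$ in the same way.
\end{itemize}
Fix a constant $\Lambda\ge2$ with $|\varphi_g|\le\Lambda-1$ and $|\varphi_g'|\le\Lambda/2$ for all $g$. Each $w_g$ ranges over $[-\Lambda,\Lambda]$. Let $e_g=w_g-\varphi_g(y_g)$, let $w_{\mathsf c,\pi}$ be the output variable of circuit $(\mathsf c,\pi)$, and put
\[
V(z,w)=(1+2\nu(z))\sum_{\mathsf c,\pi}\varsigma(w_{\mathsf c,\pi})\psi_{\mathsf c,\pi}(z)-\nu(z).
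\]

\emph{Claim 2. If $|e_g|\le1/(4Q)$ for all $g$, then $\nabla_wV=0$ and $\nabla_zV=\nabla F_0(z)$.}

Fix a class $\mathsf c$. If $z$ lies in no square $v+[-1,1]^2$ with $v\in\mathsf c$, then every $\psi_{\mathsf c,\pi}$ vanishes near $z$. Otherwise $v$ is unique, and $\varphi_g(y_g)$ is the correct bit for $v$ at every input gate of this class. By induction on depth, every later $y_g$ is within $1/4$ of its intended integer value, so $\varphi_g(y_g)$ is again the correct bit. Thus $\varsigma(w_{\mathsf c,\pi})$ is the indicator of $\pi=\pi(v)$ and is locally constant in $w$. For this $w$, class $\mathsf c$ contributes $\zeta(\cdot-v)\phi$ to the sum near $z$. Summing over the classes proves Claim 2.

\medskip\noindent{\bf Step 3: enforcing the gates by ridge functions.}
Let $f_g(y)=\Lambda y^2/2+\int_{-\infty}^y\varphi_g$, so that $\Lambda/2\le f_g''\le3\Lambda/2$. Let $f_g^*$ be its convex conjugate, and define the Fenchel--Young gap
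\[
Y_g(y,w)=f_g(y)+f_g^*(w+\Lambda y)-y\,(w+\Lambda y).
\]
We have $w_g+\Lambda y_g=f_g'(y_g)+e_g$ and $(f_g^*)'=(f_g')^{-1}$. By the mean value theorem, at $(y_g,w_g)$,
\[
\partial_wY_g=\vartheta_ge_g,\qquad\partial_yY_g=(\Lambda\vartheta_g-1)e_g,\qquad\text{where }\ \tfrac2{3\Lambda}\le\vartheta_g\le\tfrac2\Lambda .
\]
In particular, $|\partial_yY_g|\le|e_g|$. Let $\lambda=c_0/Q^2$ for a small constant $c_0>0$, and define
\[
F(z,w)=\lambda^{h+1}V(z,w)-\sum_g\lambda^{d(g)}Y_g(y_g,w_g),\qquad\xi=\frac{\lambda^{h+1}}{4MQ(3\Lambda Q)^h}=M^{-1-o(1)} .
\]

\emph{Claim 3. Every $(z,w)$ with $|s-u_p|>2$ is $\xi$-improvable for $F$.}

Suppose not, and put $E_g=\lambda^{d(g)}|e_g|$. If $e_g\neq0$, then $w_g$ can be moved by $1/4$ in the direction $-\mathrm{sign}(e_g)$, because $|\varphi_g|\le\Lambda-1$. The derivative of $F$ in that direction is below $\xi$. Hence, for every $g$,
\begin{equation}\label{eq:gate}
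\tfrac2{3\Lambda}E_g\le\xi+\lambda^{h+1}|\partial_{w_g}V|+\sum_{g':\,d(g')>d(g)}E_{g'} .
\end{equation}
Since $|e_{g'}|\le2\Lambda$ and $|\partial_{w_g}V|=O(1)$, the right side is $O(Q\lambda^{d(g)+1})$. So $|e_g|=O(Q\lambda)$, which is at most $1/(4Q)$ if $c_0$ is small enough.

Claim 2 now removes the term in $V$ from \eqref{eq:gate}. Downward induction on depth gives $E_g\le(3\Lambda Q)^{h-d(g)+1}\xi$, and so $\sum_gE_g\le\lambda^{h+1}/(4M)$. Along the direction given by Claim 1, the derivative of $F$ is then at least
\[
\frac{\lambda^{h+1}}{2M}-\sum_gE_g\ge\frac{\lambda^{h+1}}{4M}\ge\xi .
\]
This contradiction proves Claim 3.

\medskip\noindent{\bf Step 4: the network.}
Since $yu=\frac14(y+u)^2-\frac14(y-u)^2$, each $Y_g$ is a sum of four functions of affine forms in $(z,w)$. The term $-\nu$ of $V$ is affine.

Each of the other $O(1)$ terms of $V$ is a fixed smooth function of the four variables $(\nu,w_{\mathsf c,\pi},s,t)$. It is periodic in $s$ and $t$. The first two variables range over fixed intervals, so after a smooth cutoff it extends periodically in them too. Its Fourier coefficients decay faster than any power. A partial sum with frequencies up to $M^{o(1)}$ therefore approximates it within $M^{-2}$ in the $C^1$ norm. Every term of that sum is a multiple of the cosine of an affine form in $(z,w)$.

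Replace these terms of $V$ by their partial sums. This changes the partial derivatives of $F$ by $O(M^{-2})\le\xi/2$, and produces a function
\[
\widetilde F(z,w)=\sum_{j=1}^N\widetilde f_j\big(a_j^T(z,w)\big),\qquad\|a_j\|_1\le1,\qquad|\widetilde f_j'(0)|\le B,\qquad|\widetilde f_j''|\le B,
\]
where $N,B=M^{o(1)}$. The numbers $N,B$ and the vectors $a_j$ do not depend on the chain.

Apply Proposition~\ref{pr:embed} to the functions $f_j(y)=\widetilde f_j(My)/(2BM^2)$, in the variables $(z,w)/M$. We obtain an instance with $n=M^{o(1)}$ users, with known data independent of the chain, and with $\Psi=\mu^2\widetilde F(z,w)/(2BM^2)$. By Claim 3 and \eqref{eq:room}, every point with $|s-u_p|>2$ satisfies
\begin{equation}\label{eq:big}
\|G_\beta\|\ge\min\Big\{\frac{\mu^2\xi}{4BM},\ \frac1{4M}\Big\}=M^{-2-o(1)}\qquad\text{for all }\beta\in(0,1].
\end{equation}

\noindent{\bf Step 5: the adversary.}
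Only the functions $f_g$ and $f_g^*$ of the input gates depend on the chain. Let $i$ be an index in the sum defining $\varphi_g$. Since $\int\omega_0=0$, the restriction of $f_g$ to $[i-2,i+2]$ depends only on $\mathrm{str}(i)$. The derivative $f_g'$ maps this interval onto $[\Lambda(i-2),\Lambda(i+2)]$, so on the latter interval $f_g^*$ also depends only on $\mathrm{str}(i)$. Outside these intervals, both functions are fixed quadratics. Thus every query can be answered by \emph{opening} the records of at most $21$ integers, which are determined by the query.

The adversary opens integers one at a time. It calls the least unopened nonnegative integer the \emph{tip}. A newly opened integer other than the tip is declared blank. When the tip is opened, it joins the chain, and its record consists of the previous tip (or $0$ if there is none) and the new tip.

When the algorithm outputs a point, the adversary also opens the at most five integers within distance $2$ of its coordinate $s$. It then ends the chain at the current tip $u_p$. This chain is consistent with all answers. Since $u_p$ is unopened, we have $|s-u_p|>2$ and $u_p\le21nK+5$.

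Finally, take $M=\lceil K^{1+c/5}\rceil$. For large $K$, we have $n\le K^c$ and $21nK+5\le M/2$, so the chain is admissible. By \eqref{eq:big}, $\|G_\beta(\widehat\alpha)\|^2\ge M^{-4-o(1)}\ge K^{-4-c}$. \qed

\section{Proof of Proposition~\ref{pr:dp}}
Restrict each $x_r$ to $(\delta+s\mathbb Z)\cap[\delta,b]$, and each $\alpha_r$ to a grid of spacing $s$ in $\A_r$. Call a grid pair $(x,\alpha)$ \emph{admissible} if $|\partial_{x_r}\Phi(x;\alpha)|\le\Lambda s$ for all $r$.

By Assumption~\ref{as:2}, rounding any pair $(x^*(\alpha),\alpha)$ to the grid gives an admissible pair. This changes $\sum_rh_r(x_r)$ by at most $\Gamma ns$. Conversely, strong concavity gives $\|x-x^*(\alpha)\|\le\sqrt n\Lambda s/\mu_0$ for every admissible pair. The objectives at $x$ and at $x^*(\alpha)$ then differ by at most $\Gamma n\Lambda s/\mu_0$. So an admissible pair that maximizes $\sum_rh_r(x_r)$ solves \eqref{eq:plan} to tolerance $\tau$.

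We find such a pair by dynamic programming over the users. For each active link, a state stores a guess of its total load and the load of the users processed so far. Each of these numbers has at most $1+nb/s$ possible values. The table holds the best partial objective for each state.

User $r$ enumerates guesses for the links that become active, together with all grid choices of $(x_r,\alpha_r)$. It checks its own admissibility condition using the guessed totals, adds $x_r$ to the partial loads of its links, and adds $h_r(x_r)$ to the objective. For each link whose last user is $r$, it discards the states in which the partial load differs from the guess, and then drops that link. The surviving sequences of choices are exactly the admissible pairs. A backward pass recovers an optimal one. Counting states and choices gives the stated bound. \qed

\end{document}
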